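# On Bayesian consistency under the universal prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider i.i.d. observations on $[0,1)$ and the prior that gives each computable density a mass proportional to $2^{-\kappa}$, where $\kappa$ is its prefix Kolmogorov complexity. The Kullback-Leibler support of this prior contains every density of finite entropy. We prove that, at a density in this support, the posterior is Hellinger consistent if and only if the density is computable. If the true density is drawn from a computable atomless distribution on densities with common positive upper and lower bounds, then almost surely the posterior, its mean and its mode become singular to the truth along a subsequence. The mode is the ideal minimum description length estimator. Raising the likelihood to a power $\alpha_n\in[1/2,1]$ restores strong consistency on the whole Kullback-Leibler support when $n(1-\alpha_n)/\log n\to\infty$, but not when $n(1-\alpha_n)$ is bounded.

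*Keywords:* Hellinger consistency, pseudoposterior distribution, Kolmogorov complexity, minimum description length.

*AMS classification:* 62G07, 62G20, 62F15, 68Q30.

## 1 Introduction

By the theorem of Schwartz (1965), a posterior distribution is weakly consistent at every density in the Kullback-Leibler support of the prior. Barron et al. (1999) showed by an example that Hellinger consistency needs more, and sufficient conditions were given by them, by Ghosal et al. (1999) and by Walker (2004). Xing and Ranneby (2008) studied the problem through powers of the likelihood ratio. A moment bound for a power $\alpha>1$ makes the posterior consistent. For a power $\alpha<1$, the pseudoposterior of Walker and Hjort (2001) is consistent under the support condition alone. Xing and Ranneby close by asking how well a renormalised pseudoposterior approximates the posterior as $\alpha$ increases to one.

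It is natural to doubt that the exponent one causes real trouble. The prior in the example of Barron et al. is built around one particular true density. Bariletto and Walker (2025) argue, for a class of models containing that example, that inconsistency requires such tailoring. For Gaussian mixtures they have since removed the usual tail conditions on the prior under partial conjugacy (Bariletto and Walker, 2026). One would like to know whether a prior chosen on principle, with no reference to the truth, can fail.

The best known principle is Occam's razor, in the form of weighting each hypothesis by the length of its shortest program (Solomonoff, 1964; Vitányi and Li, 2000). Barron and Cover (1991) applied it to density estimation. They proved that the posterior mode eventually equals the true density if that density is on their list. For other densities in the Kullback-Leibler support, their $L^1$ consistency theorem needs a tail condition, which holds when the code lengths are multiplied by a constant greater than one.

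Several negative results are known in neighbouring settings. Zhang (2006) showed that without this constant, convergence can be arbitrarily slow for specially chosen priors. Grünwald and Langford (2007) proved inconsistency under misspecification, and Hutter and Muchnik (2007) found failures of universal prediction on a null set of sequences. Closest in spirit is the observation that a model which merely stores the data gives an optimal two-part code (Vereshchagin and Vitányi, 2004; Bloem et al., 2015). Such a model is not the law of an i.i.d. sample. To our knowledge, Hellinger consistency under the universal prior itself has not been decided. We decide it at every density in the Kullback-Leibler support.

Let $\mu$ be Lebesgue measure on $[0,1)$, and let $X_1,X_2,\ldots$ be i.i.d. with density $f_0$. Densities that agree almost everywhere are identified, and jointly measurable versions are fixed. We write $F(S)=\int_Sf\,d\mu$, and
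$$H(f,g)^2=\int(\sqrt f-\sqrt g)^2d\mu,\qquad K(f,g)=\int f\log\frac fg\,d\mu,\qquad A_\varepsilon=\{f:H(f_0,f)\ge\varepsilon\}.$$
The largest value of $H$ is $\sqrt2$, attained by mutually singular densities. The density $f_0$ is in the Kullback-Leibler support of $\Pi$ if $\Pi\{f:K(f_0,f)<\delta\}>0$ for all $\delta>0$. Put $L_n(f)=\prod_{i\le n}f(X_i)$ and $R_n(f)=L_n(f)/L_n(f_0)$, and define
$$Z_n(\alpha)=\int R_n^\alpha\,d\Pi,\qquad Q_n^\alpha(df)=\frac{R_n(f)^\alpha\,\Pi(df)}{Z_n(\alpha)}.$$
The posterior is $\Pi_n=Q_n^1$.

A *histogram* is a density that is constant, with rational values, on the dyadic intervals of some order. It is a finite object, so an algorithm can read or print it. A *list* is a family of densities $f_e$, indexed by an arbitrary set $D$ of positive integers and possibly with repetitions, that has the following two properties.

**(L1)** Some algorithm, given $e\in D$ and $k$, returns a histogram $h_{e,k}$ with $\|h_{e,k}-f_e\|_1\le2^{-k}$. It need not halt for $e\notin D$.

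**(L2)** Some algorithm, given a histogram $h$ and $k$, returns $e\in D$ with $\|f_e-h\|_1\le2^{-k}$.

The main example is the list of all *computable* densities. Here $D$ consists of all programs that approximate some density as in (L1). Other examples appear in Section 4.

Let $\kappa(e)$ be the prefix complexity of $e$ on any fixed optimal machine, and let $w(e)=2^{-\kappa(e)}$. Then $\sum_ew(e)\le1$, and $w$ is lower semicomputable, that is, an increasing limit of uniformly computable rational functions. We use one further fact, the coding theorem: *if $v\ge0$ is lower semicomputable and summable, then $w\ge cv$ for some $c>0$* (Li and Vitányi, 2008, Section 4.3). In particular $w(k)\ge ck^{-2}$ and $w(k+1)\ge c\,w(k)$.

Given a list, let $\mathcal C=\{f_e:e\in D\}$ and $\kappa(f)=\min\{\kappa(e):e\in D,\ f_e=f\}$. Throughout the paper $\Pi$ is the *universal prior*
$$\Pi\{f\}\propto2^{-\kappa(f)},\qquad f\in\mathcal C,$$
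and the members of $\mathcal C$ are called atoms. The letters $c,C$ denote positive constants that may change from line to line. "Eventually" means almost surely for all large $n$. If $f_0$ is in the Kullback-Leibler support, the strong law applied to an atom with $K(f_0,f)<\delta/2$ shows that, for each $\delta>0$, eventually
$$Z_n(\alpha)\ge e^{-n\delta}\qquad\text{for all }\alpha\in[1/2,1].\tag{1}$$

In Section 2 we prove that, within the Kullback-Leibler support, the posterior is consistent only at atoms. We then show that it becomes singular along a subsequence at typical densities bounded above and below. In Section 3 we determine, up to a factor $\log n$ in $1-\alpha$, how close to one the power may be. For densities drawn from a computable atomless distribution on the support, we find the exact condition for consistency in probability.

## 2 Posterior inconsistency

Our main result is the following characterization.

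**Theorem 1.** *Let $f_0$ be in the Kullback-Leibler support of the universal prior of a list.*

*(i) If $f_0\in\mathcal C$, then $\Pi_n(A_\varepsilon)\to0$ almost surely for every $\varepsilon>0$.*

*(ii) If $f_0\notin\mathcal C$, there is a nonrandom infinite set $\mathcal N$ of sample sizes with the following property. For every $\varepsilon<\sqrt2$ and $b\ge0$ there is $c>0$ such that almost surely, for all large $n\in\mathcal N$,*
$$Q_n^\alpha(A_\varepsilon)\ge c\qquad\text{for all }\alpha\in[1-b/n,\,1].$$
*In particular, the posterior is not Hellinger consistent at $f_0$, even in probability.*

Part (i) is the theorem of Doob (1949). For (ii) we show that the prior contains oscillating imitations of each atom, with comparable total mass. These imitations are still undetected when the posterior first moves to that atom. We need four lemmas. The first two let us work with histograms in place of atoms.

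**Lemma 1.** *Suppose that an algorithm enumerates pairs $(h_l,k_l)$ of a histogram and a positive integer, and that $v_l\ge0$ is lower semicomputable and summable. Then there are distinct atoms $\tilde h_l$ and $c>0$ with $\|\tilde h_l-h_l\|_1\le2^{-k_l}$ and $\Pi\{\tilde h_l\}\ge cv_l$.*

*Proof.* At step $l$, take $l$ distinct histograms close to $h_l$ and apply (L2) with sufficient accuracy. This gives indices of $l$ distinct atoms within $2^{-k_l}$ of $h_l$. One of these atoms differs from $\tilde h_1,\ldots,\tilde h_{l-1}$, and a search using (L1) finds such an atom. Let $e_l$ be its index. The function equal to $v_l$ at $e_l$ and zero elsewhere is lower semicomputable and summable, so $w(e_l)\ge cv_l$. □

**Lemma 2.** *Let $\nu_n$ be nonrandom measures on pairs of densities. Suppose that, for large $n$, $\nu_n$ has total mass at most $e^{2n}$ and $\int\|f-g\|_1\,d\nu_n\le e^{-n^2/2}$. Then eventually*
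$$\int|R_n(f)^\alpha-R_n(g)^\alpha|\,d\nu_n\le e^{-2n}\qquad\text{for all }\alpha\in[1/2,1].$$

*Proof.* Put $d=|R_n(f)-R_n(g)|$. The integrand is at most $d+\sqrt d$, and $Ed\le n\|f-g\|_1$. By the Cauchy-Schwarz inequality,
$$E\int(d+\sqrt d)\,d\nu_n\le ne^{-n^2/2}+\big(ne^{2n-n^2/2}\big)^{1/2}.$$
Markov's inequality and the Borel-Cantelli lemma finish the proof. □

The next lemma provides the imitations. They are the oscillating densities of Barron et al. (1999), multiplied by an arbitrary histogram.

**Lemma 3.** *Suppose that an algorithm enumerates pairs $(h_l,m_l)$ of a histogram and a positive integer, and that $v_l\ge0$ is lower semicomputable and summable. For any $f_0$, $\varepsilon<\sqrt2$ and $b\ge0$, eventually*
$$\int_{A_\varepsilon}R_n^\alpha\,d\Pi\ \ge\ c\sum_{l:\,m_l\ge n}v_lR_n(h_l)^\alpha-Ce^{-2n}\qquad\text{for all }\alpha\in[1-b/n,1].$$

*Proof.* Fix $\varepsilon_1\in(\varepsilon,\sqrt2)$. Choose a power of two $q$ such that $2-2F_0(S)^{1/2}\ge\varepsilon_1^2$ whenever $\mu(S)\le1/q$. Every density vanishing outside such a set lies in $A_{\varepsilon_1}$.

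Consider one pair $(h,m)$, and let $J$ be the least power of two with $J\ge2qm^2$. Cut every cell of $h$ into $J$ equal pieces, numbered $1,\ldots,J$. For a set $U$ of $J/q$ numbers, let $S_U$ be the union of all pieces whose numbers are in $U$. Then $g_U=qh1_{S_U}$ is a histogram in $A_{\varepsilon_1}$.

Any $n\le m$ points occupy at most $n$ numbers. Hence the proportion of sets $U$ for which $S_U$ contains all of them is at least
$$\prod_{i=0}^{n-1}\frac{J/q-i}{J}\ge q^{-n}\Big(1-\frac{qn^2}{J}\Big)\ge\frac{q^{-n}}2 .$$
The average of $R_n(g_U)^\alpha$ over $U$ is therefore at least $\frac12q^{-n(1-\alpha)}R_n(h)^\alpha\ge\frac12q^{-b}R_n(h)^\alpha$.

Divide $v_l$ equally among the $g_U$ built from $(h_l,m_l)$, and apply Lemma 1 with accuracy $2^{-m_l^2}$. For large $n$, the resulting atoms with $m_l\ge n$ lie in $A_\varepsilon$. By Lemma 2, replacing these atoms by the $g_U$ changes the weighted sum by at most $e^{-2n}$. □

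For an atom $f$, let $\rho(f)$ be its $L^1$ distance from the nearest other atom $f'$ with $\kappa(f')\le\kappa(f)$. There are finitely many such $f'$, so $\rho(f)\in(0,\infty]$. Put
$$t(f)=\max\{2^{\kappa(f)},\,1/\rho(f)\}^4 .$$
We need imitations of $f$ that last until time $t(f)$. A program for $f$ need not reveal this time, since another short program may turn out to describe a density extremely close to $f$. The next lemma bounds the total number of guesses that are needed.

**Lemma 4.** *Some algorithm enumerates triples $(h,m,v)$ of a histogram, an integer and a positive rational, with $\sum v\le14$, such that the following holds. To each atom $f$ one can assign a triple with*
$$v=2^{-\kappa(f)},\qquad m\ge t(f),\qquad\|h-f\|_1\le2^{-m^2},$$
*in such a way that distinct atoms receive distinct entries of the enumeration.*

*Proof.* We may assume that for every $e$, in $D$ or not, there is a density $f_e$ within $2^{-k}$ of each $h_{e,k}$ that is returned. To arrange this, return the old $h_{e,k+2}$ on input $k$, but only after checking that $\|h_{e,i}-h_{e,i+1}\|_1\le2^{1-i}$ for all $i\le k+1$. Let $f_e$ be the limit or the last term of the returned sequence, or any density if nothing is returned. An inequality for $\|f_e-f_{e'}\|_1$ that is confirmed by these approximations is then true. For $e,e'\in D$, every true strict inequality with a rational bound is confirmed in finite time.

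The sets $\mathcal E_j=\{e:\kappa(e)\le j\}$ can be enumerated uniformly in $j$. They satisfy $|\mathcal E_j|\le2^j$ and $\sum_j2^{-j}|\mathcal E_j|\le2$. Fix $j$, and put $r_0=2^{j+1}$ and $r_{l+1}=2^{2+r_l^8}$.

An index $e\in\mathcal E_j$ becomes *eligible at level* $l$ once its approximation $h$ of accuracy $1/r_{l+1}$ has been returned and, if $l\ge1$, it has been confirmed that
$$1/r_l<\|f_e-f_{e'}\|_1<2/r_{l-1}\qquad\text{for some }e'\in\mathcal E_j.\tag{2}$$
At that moment we select $e$ if $h$ is at distance greater than $3/r_{l+1}$ from all histograms previously selected for the same $j$ and $l$. If so, we print $(h,r_l^4,2^{-j})$. All pairs $(j,l)$ are run in parallel.

We count the selections. Join two indices of $\mathcal E_j$ when their densities are within $2/r_l$, and let $c_l$ be the number of connected components of this graph. The sequence $c_l$ is nondecreasing and bounded by $|\mathcal E_j|$. A component of graph $l+2$ has diameter at most $2^{j+1}/r_{l+2}\le1/r_{l+1}$.

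The densities selected at a level $l\ge1$ are more than $1/r_{l+1}$ apart, so they lie in different components of graph $l+2$. By (2), each of these components is joined to some other component in graph $l-1$. A component of graph $l-1$ containing $p\ge1$ of them thus consists of at least $\max(p,2)\ge1+p/2$ components of graph $l+2$. So level $l$ has at most $2(c_{l+2}-c_{l-1})$ selections. Summing over $l\ge1$ and adding level zero gives at most $7|\mathcal E_j|$ selections. Hence $\sum v\le14$.

Let $f$ be an atom with $\kappa(f)=j$, and let $l$ be least with $\rho(f)>1/r_l$. An index of $f$ in $D\cap\mathcal E_j$ becomes eligible at level $l$. Whether or not it is selected, some histogram selected at this level is within $4/r_{l+1}=2^{-m^2}$ of $f$, where $m=r_l^4\ge t(f)$. Assign that triple to $f$. Two distinct atoms with the same $j$ and $l$ are more than $1/r_l\ge8/r_{l+1}$ apart, so they cannot receive the same triple. □

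*Proof of Theorem 1(ii).* Let $\mathcal O_n=\{f\in\mathcal C:t(f)\le n\}$. These sets increase with $n$. The set $\mathcal O_n$ has at most $n^{1/4}$ members, and any two of them are at $L^1$ distance at least $n^{-1/4}$. We first find $\mathcal N$ such that almost surely
$$\sup_{1/2\le\alpha\le1}Q_n^\alpha(\mathcal O_n)\to0\qquad\text{along }\mathcal N.\tag{3}$$

Fix for each atom an index of least complexity. Given distinct atoms $f,f'$ with indices $e<e'$, find the first $k$ with $\|h_{e,k}-h_{e',k}\|_1\ge2^{3-k}$. Put $I(f,f')=I(f',f)=\{h_{e,k}>h_{e',k}\}$. This set $I$ is computed from $(e,e')$ and satisfies $|F(I)-F'(I)|\ge\|f-f'\|_1/4$.

Call $f\in\mathcal O_n$ *refuted at time* $n$ if
$$|F(I)-F_0(I)|\ge n^{-1/4}/10$$
for some $I=I(f,f')$ with $f'\in\mathcal O_{n+1}\setminus\{f\}$. This notion does not depend on the data. If $f$ is unrefuted at time $n$, and $f'$ is unrefuted at time $n$ or $n+1$, then $f=f'$. Otherwise we would have
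$$(n+1)^{-1/4}/4\le|F(I)-F'(I)|<n^{-1/4}/5,$$
which is false for all $n\ge1$.

There are thus two cases. In the first, all of $\mathcal O_n$ is refuted for infinitely many $n$, and we let $\mathcal N$ be the set of these $n$. In the second, one fixed atom $f^*$ is the only unrefuted member of $\mathcal O_n$ for all large $n$, and we let $\mathcal N$ consist of all $n$. Since $f^*\ne f_0$, the strong law gives $R_n(f^*)\le e^{-cn}$ eventually. By (1), $Q_n^\alpha\{f^*\}\to0$ uniformly in $\alpha$. In both cases it remains to treat the refuted atoms.

Let $f$ be refuted by $I$, and let $\eta=1/\lceil10n^{1/4}\rceil$. Define the density
$$f^+=f\cdot\big(1\pm\tfrac\eta2(1_I-F(I))\big),$$
with the sign of $F_0(I)-F(I)$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, the logarithm of the second factor has $F_0$-mean at least $\eta^2/4$. Its range has length at most $\eta$. By Hoeffding's inequality, $R_n(f^+)\ge e^{n\eta^2/8}R_n(f)$ except with probability $e^{-n\eta^2/32}$. As $n\eta^2\ge\sqrt n/121$, eventually this holds for all refuted $f$.

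A histogram within $2^{-n^2}$ of $f^+$ can be computed from $n$, the sign and the indices $e,e'$ of $f,f'$. Apply Lemma 1 to all such computations that halt, with weights $w(e)w(e')n^{-2}$ and accuracy $2^{-n^2}$. For each refuted $f$ we obtain an atom within $2^{1-n^2}$ of $f^+$, with mass at least $cn^{-3}$. By Lemma 2, eventually
$$Z_n(\alpha)\ge cn^{-3}\big(e^{c\sqrt n}R_n(f)^\alpha-e^{-2n}\big)$$
for all refuted $f$ and all $\alpha\in[1/2,1]$. Together with (1), this gives $R_n(f)^\alpha/Z_n(\alpha)\to0$ uniformly, and (3) follows.

Now take the triples $(h_l,m_l,v_l)$ of Lemma 4. An atom outside $\mathcal O_n$ receives a triple with $m_l>n$. By (3) and Lemma 2, almost surely for large $n\in\mathcal N$,
$$\tfrac12Z_n(\alpha)\le\sum_{f\notin\mathcal O_n}\Pi\{f\}R_n(f)^\alpha\le C\sum_{l:\,m_l\ge n}v_lR_n(h_l)^\alpha+Ce^{-2n}.$$
For $\alpha\in[1-b/n,1]$, Lemma 3 bounds the right side by $C\int_{A_\varepsilon}R_n^\alpha\,d\Pi+Ce^{-2n}$. Divide by $Z_n(\alpha)$ and use (1). □

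Theorem 1 does not exclude that the misplaced mass is always small and harmless for estimation. We next show that at typical densities it comes arbitrarily close to one.

A distribution $\Lambda$ on densities is *computable* if some algorithm, given $k$, returns a distribution on finitely many histograms, with rational masses, that can be coupled with $\Lambda$ at mean $L^1$ distance at most $2^{-k}$. It serves only to select $f_0$, and inference is still based on $\Pi$. Let $\hat f_n=\int f\,\Pi_n(df)$ be the Bayes estimator, and let $\check f_n$ be any atom of largest posterior mass.

**Theorem 2.** *Let $\Lambda$ be computable, atomless and concentrated on densities with $B^{-1}\le f\le B$, for some constant $B$. For $\Lambda$-almost every $f_0$, almost surely there is a subsequence along which*
$$\Pi_n(A_\varepsilon)\to1\ \text{ for every }\varepsilon<\sqrt2,\qquad H(\hat f_n,f_0)\to\sqrt2,\qquad H(\check f_n,f_0)\to\sqrt2 .$$

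Write $P$ for the joint law of $f_0\sim\Lambda$ and the observations, and let $\mathcal F_n=\sigma(X_1,\ldots,X_n)$. Put
$$M_n=\int L_n\,d\Lambda,\qquad U_n=\frac1{M_n}\int L_n\,d\Pi,\qquad\tau_s=\sum_{k\ge s}w(k).$$

**Lemma 5.** *If $\Lambda$ is computable and atomless, there is a computable strictly increasing sequence $n_s$ such that, for all $y>0$,*
$$\limsup_{s\to\infty}P\Big(\sup_{n\ge n_s}U_n>y\tau_s\Big)\le C/y .$$

*Proof.* Let $d$ be the uniform distance between distribution functions. The integral $\iint(1-r\,d(f,f')/4)_+\,\Lambda(df)\Lambda(df')$ is computable from the integer $r$. It tends to zero as $r\to\infty$, because $\Lambda$ is atomless. We can therefore compute a strictly increasing sequence $r=r(s)$ for which it is below $s^{-6}/2$. Every $d$-ball of radius $1/r$ then has $\Lambda$-mass at most $s^{-3}$. Put $n_s=r^3$.

Let $T$ be the event that the empirical distribution at time $n_s$ has $d$-distance at least $1/(2r)$ from every $f_e$ with $e\in D$, $e\le s$. By the Dvoretzky-Kiefer-Wolfowitz inequality, $P(T^c)\le s(s^{-3}+2e^{-r/2})\to0$. The same inequality shows that $T$ has probability at most $2e^{-r/2}$ under each of these $f_e$. Since $\Pi\le C\sum_{e\in D}w(e)\delta_{f_e}$ and $\tau_s\ge cs^{-2}$,
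$$E(U_{n_s}1_T)\le C(e^{-r/2}+\tau_s)\le C\tau_s .$$
Now apply the maximal inequality to the nonnegative supermartingale $U_n1_T$, $n\ge n_s$. □

*Proof of Theorem 2.* We may take $B$ to be an integer. Fix $\eta\in(0,1)$. We prove that $P$-almost surely, for infinitely many $n$, there is a finite union $S$ of dyadic intervals with
$$\mu(S)\le\eta,\qquad\Pi_n\{f:F(S)\le1-\eta\}\le\eta\max_f\Pi_n\{f\}.\tag{4}$$
This suffices. At such a time, both $\hat f_n$ and $\check f_n$ give $S$ probability at least $1-2\eta$, and so do densities of total posterior mass at least $1-\eta$. Each such density $f$ satisfies $\int\sqrt{ff_0}\,d\mu\le\sqrt{B\eta}+\sqrt{2\eta}$. We then let $\eta$ decrease to zero along a sequence.

*Step 1: a family of imitations.* Fix a power of two $q\ge\max(4B^3,1/\eta)$. With $b_0=0$, define
$$a_k=\max(n_k,b_{k-1}),\qquad b_k=qa_k,\qquad N_k=(2B)^{b_k}.$$
We omit the index $k$ while it is fixed. Note that $N\ge(2qB^2)^a$.

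Take a finite approximation of $\Lambda$ at mean distance at most $2^{-b}/b$. Its histograms can be assumed to lie between $B^{-1}$ and $B$. Indeed, replacing a histogram by a nearest one on the same cells within these bounds is a rational linear program, and it at most doubles the error.

If $h_1,\ldots,h_N$ are drawn independently from this approximation, the expected squared $L^2$ distance of $N^{-1}\sum_ih_i^{\otimes b}$ from its mean is at most $B^b/N=2^{-b}$. An exhaustive search finds a tuple that achieves this bound. Let $P_h$ denote the law of i.i.d. observations from $h$, and put $\bar P=N^{-1}\sum_iP_{h_i}$ and $\bar M_t=N^{-1}\sum_iL_t(h_i)$. Then
$$|\bar P(\Gamma)-P(\Gamma)|\le2^{-b/2}\qquad\text{for }\Gamma\in\mathcal F_b.\tag{5}$$

Choose $p$ such that all $h_i(x)$ depend only on the first $p$ digits of $x$ in base $q$. Let $S_i$ be the set where digit $p+i$ is zero, and let $g_i=qh_i1_{S_i}$. The functions $g_i^{\otimes a}-h_i^{\otimes a}$ are orthogonal in $L^2$ and have squared norm at most $(qB)^a$. Hence
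$$\Big|N^{-1}\sum_iP_{g_i}(\Gamma)-\bar P(\Gamma)\Big|\le2^{-a/2}\qquad\text{for }\Gamma\in\mathcal F_a.\tag{6}$$

Put $v_k=w(k)/N_k$. Lemma 1 gives atoms $\tilde g_i$ within $2^{-b}/N$ of $g_i$, with mass at least $cv_k$. Since $g_i\ge1$ on $S_i$, the set $\{\tilde g_i<(1-1/b)g_i\}$ has measure at most $b2^{-b}/N$. The probability that one of the first $2b$ observations falls in one of these sets is at most $2Bb^22^{-b}$, which is summable in $k$. So there is $c_0>0$ such that almost surely, for large $k$,
$$\Pi\{\tilde g_i\}L_t(\tilde g_i)\ge c_0v_kL_t(g_i)\qquad\text{for all }i\le N,\ t\le2b.\tag{7}$$

*Step 2: one imitation may gain a large likelihood.* Fix $\gamma\in(0,1)$, and put $u_k=w(k)/\tau_k$ and $\lambda=1/(\gamma u_k)$. For large $k$ we have $1<\lambda\le2^b$. Define
$$V_{i,t}=\frac{L_t(g_i)}{N\bar M_t},\qquad T_i=\inf\{t:V_{i,t}\ge\lambda\},\qquad E_k=\{\min_iT_i\le b\}.$$
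One observation multiplies $V_{i,t}$ by at most $qB^2$, so $T_i>a$ and $V_{i,T_i}\le qB^2\lambda$. Under $P_{g_i}$ the factor is at least $q/B^2$. Hence, under that law, $V_{i,b}\ge2^b$ and $T_i\le b$ almost surely.

Let $D_i$ be the event that $T_i\le b$ and $T_j>T_i$ for all $j\ne i$. The times $T_j$, $j\ne i$, do not involve digit $p+i$ of the observations. They therefore have the same joint law under $P_{g_i}$ and $P_{h_i}$, which gives $P_{g_i}(D_i^c)\le P_{h_i}(E_k)$. The average of the right side over $i$ is $\bar P(E_k)$. This is at most $1/\lambda\le\gamma$, because $\sum_jV_{j,t}$ is a nonnegative $\bar P$-martingale with mean one.

The events $D_i$ are disjoint subsets of $E_k$. Changing measure at time $T_i$ gives, for $\Gamma\in\mathcal F_a$,
$$\bar P(E_k\cap\Gamma)\ge\sum_i\frac{P_{g_i}(D_i\cap\Gamma)}{NqB^2\lambda}\ge\frac1{qB^2\lambda}\Big(\frac1N\sum_iP_{g_i}(\Gamma)-\gamma\Big).$$
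By (5) and (6),
$$P(E_k\cap\Gamma)\ge\frac{\gamma u_k}{qB^2}\big(P(\Gamma)-\gamma\big)-3\cdot2^{-a_k/2}.\tag{8}$$

*Step 3: such gains recur.* Since $w(k+1)\ge c\,w(k)$, the numbers $u_k$ are bounded away from one. Thus $\tau_{k+1}/\tau_k=1-u_k\ge e^{-Cu_k}$. As $\tau_k\to0$, we have $\sum u_k=\infty$.

Put $\sigma=2qB^2/\gamma^2$. Given $s$, let $s'$ be least with $\sum_{k=s}^{s'}u_k\ge\sigma$. Then $\tau_k\ge e^{-C\sigma}\tau_s$ for $s\le k\le s'$. Let $\theta$ be the probability that none of $E_s,\ldots,E_{s'}$ occurs. Apply (8) to the event $\Gamma$ that none of $E_s,\ldots,E_{k-1}$ occurs, and sum over $k$. If $\theta>\gamma$ and $s$ is large, we obtain $1\ge2(\theta-\gamma)/\gamma-1$. Hence $\theta\le2\gamma$ for large $s$.

The event that $\bar M_t<M_t/2$ for some $t\le b_k$ has at most half as much probability under $\bar P$ as under $P$. By (5), its $P$-probability is at most $2^{1-b_k/2}$, which is summable in $k$. Combining these facts with Lemma 5, we find that for large $s$, with probability at least $1-4\gamma$, there are $k\in[s,s']$, $i\le N_k$ and $t\in(a_k,b_k]$ such that
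$$v_kL_t(g_i)\ge\frac{\tau_k}{\gamma}\bar M_t\ge\frac{\tau_k}{2\gamma}M_t\qquad\text{and}\qquad\int L_t\,d\Pi\le\frac{C\tau_s}\gamma M_t .$$
Consequently there is $\delta>0$ such that, with probability at least $1-4\gamma$, for infinitely many $t$ there are $k$ and $i$ with $t\in(a_k,b_k]$ and
$$v_kL_t(g_i)\ge\delta\int L_t\,d\Pi.\tag{9}$$

*Step 4: amplification.* Choose an integer $\ell$ with $2(1-\eta)^\ell/\delta\le c_0\eta$. Suppose that (9) holds at time $t$, and take the least such $i$. Put $W=\{f:F(S_i)\le1-\eta\}$. If the next $\ell$ observations were drawn from $g_i$, the ratio
$$\frac{\int_WL_{t+\ell}\,d\Pi}{v_kL_{t+\ell}(g_i)}\tag{10}$$
would have conditional expectation
$$\frac{\int_WL_t(f)F(S_i)^\ell\,\Pi(df)}{v_kL_t(g_i)}\le\frac{(1-\eta)^\ell}{\delta}.$$
It would therefore be at most $c_0\eta$ with probability at least $1/2$.

Under $P$, the conditional density of these observations given $\mathcal F_t$ is at least $B^{-\ell}\ge(qB^2)^{-\ell}g_i^{\otimes\ell}$. So, with conditional probability at least $(qB^2)^{-\ell}/2$, the ratio (10) has a positive denominator and is at most $c_0\eta$. Apply Lévy's conditional Borel-Cantelli lemma in each residue class modulo $\ell$. Almost surely, if (9) occurs infinitely often, then so does this event. By (7), it implies (4) with $n=t+\ell$ and $S=S_i$ once $k$ is large. Since $\gamma$ was arbitrary, (4) occurs infinitely often with probability one. □

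## 3 Pseudoposterior consistency as the power increases to one

For fixed $\alpha<1$, Theorem 2 of Xing and Ranneby (2008) shows that $Q_n^\alpha$ is strongly consistent on the Kullback-Leibler support. The bounds of Zhang (2006) and Bhattacharya et al. (2019) allow $\alpha_n\to1$ only when $1-\alpha_n$ dominates the squared prior mass rate at $f_0$. That rate can be arbitrarily slow. For the universal prior, one fast schedule serves all $f_0$.

**Theorem 3.** *Let $f_0$ be in the Kullback-Leibler support of the universal prior of a list, and let $\varepsilon>0$. Then eventually, for all $\alpha\in[1/2,1]$,*
$$Q_n^\alpha(A_\varepsilon)\le n^8e^{-n(1-\alpha)\varepsilon^2/2}\,\max_fQ_n^\alpha\{f\}.$$
*In particular, $Q_n^{\alpha_n}(A_\varepsilon)\to0$ almost surely if $\alpha_n\in[1/2,1]$ and $n(1-\alpha_n)/\log n\to\infty$.*

*Proof.* For the numerator we interpolate between powers, as Xing and Ranneby do. Since $E\int_{A_\varepsilon}R_n^{1/2}d\Pi\le e^{-n\varepsilon^2/2}$, the Borel-Cantelli lemma and (1) show that eventually $\int_{A_\varepsilon}R_n^{1/2}d\Pi\le e^{-n\varepsilon^2/4}Z_n(1)$. By Hölder's inequality,
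$$\int_{A_\varepsilon}R_n^\alpha\,d\Pi\le\Big(\int_{A_\varepsilon}R_n^{1/2}d\Pi\Big)^{2-2\alpha}Z_n(1)^{2\alpha-1}\le e^{-n(1-\alpha)\varepsilon^2/2}Z_n(1).\tag{11}$$
It remains to find, eventually, an atom $f$ with
$$R_n(f)\ge1/4,\qquad\Pi\{f\}\ge4n^{-8}Z_n(1).\tag{12}$$
We use an online covering argument, of the kind employed for finite set models by Vereshchagin and Vitányi (2004).

Let $G_n=\sum_ew(e)h_{e,n^2}^{\otimes n}$, where the sum is over all $e$ for which the algorithm in (L1) returns a histogram. Then $\int G_n\le1$, and $G_n$ is the increasing limit of a computable sequence of rational step functions $G_{n,t}$.

Fix $n$ and $0\le k\le n$. Run through all pairs $(g,t)$ of a histogram and a positive integer. Let $\Phi$ be the pointwise maximum of the $n$-fold products of the histograms selected so far, with $\Phi=0$ at the start. Select $g$ if
$$\int\big(\min(g^{\otimes n},2^kG_{n,t})-\Phi\big)_+>n^{-3}.$$
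Each selection raises $\int\min(\Phi,2^kG_n)$ by more than $n^{-3}$. So at most $2^kn^3$ histograms are selected.

For the final $\Phi$, the displayed integral is at most $n^{-3}$ for all $g$ and $t$. Let $t\to\infty$, and let $g$ approach $f_0$ in $L^1$. It follows that the event
$$f_0^{\otimes n}\le2^kG_n,\qquad\Phi<\tfrac12f_0^{\otimes n}$$
has probability at most $2n^{-3}$. Eventually it occurs for no $k\le n$.

Put $Z_n^*=G_n(X_1,\ldots,X_n)/L_n(f_0)$. By Lemma 2 and (1), eventually $Z_n^*\ge cZ_n(1)\ge2^{-n}$. Let $k\le n$ be the least nonnegative integer with $2^kZ_n^*\ge1$. Then some histogram $g$ selected for $(n,k)$ has $R_n(g)\ge1/2$. Also $2^{-k}\ge\min(1,Z_n^*/2)\ge Z_n(1)/n$ eventually, since the nonnegative supermartingale $Z_n(1)$ is almost surely bounded.

Give each histogram selected for $(n,k)$ the weight $2^{-k}n^{-6}$. These weights are summable over all selections, all $k\le n$ and all $n$. Lemma 1 gives atoms within $2^{-n^2}$ of these histograms, with mass at least $c2^{-k}n^{-6}$. Apply Lemma 2 with unit weights to the at most $(n+1)2^nn^3$ pairs belonging to $n$. It shows that eventually the atom $\tilde g$ has $R_n(\tilde g)\ge1/4$. Its mass is at least $cn^{-7}Z_n(1)$, which proves (12). □

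Theorems 1 and 3 place the critical size of $n(1-\alpha_n)$ between a constant and $\log n$. For typical densities and convergence in probability, the logarithm disappears.

**Theorem 4.** *Let $\Lambda$ be computable, atomless and concentrated on the Kullback-Leibler support of $\Pi$. Let $\alpha_n\in[1/2,1]$ and $0<\varepsilon<\sqrt2$. Under the joint law $P$,*
$$Q_n^{\alpha_n}(A_\varepsilon)\to0\ \text{ in probability}\quad\Longleftrightarrow\quad n(1-\alpha_n)\to\infty .$$
*Along any subsequence on which $n(1-\alpha_n)$ is bounded, $Q_n^{\alpha_n}(A_\varepsilon)$ is bounded away from zero in probability.*

*Proof.* Take $n_s$ from Lemma 5, and define $s$ by $n_s\le n<n_{s+1}$. Let $Y_n$ be the posterior probability of $\{f:L_n(f)\le L_n(f_0)\}$ under the prior $\Lambda$. Given the data, $f_0$ has this same posterior law, so $P(Y_n\le\gamma)\le\gamma$ for all $\gamma$. By Lemma 5, $W_n=\tau_sY_n/U_n$ is bounded away from zero in probability. For $\alpha\le1$,
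$$\tau_s\int R_n^\alpha\,d\Lambda\ge\tau_s\int_{R_n\le1}R_n\,d\Lambda=W_nZ_n(1).$$

Let $\Lambda_k$ be the finite approximation of $\Lambda$ at mean distance at most $2^{-m^2}$, where $m=n_{k+1}$. Enumerate its histograms $h$, together with this $m$ and the weights $w(k)\Lambda_k\{h\}$. By Lemma 2, eventually
$$\sum_{k\ge s}w(k)\int R_n^\alpha\,d\Lambda_k\ge W_nZ_n(1)-e^{-2n}\qquad\text{for all }\alpha\in[1/2,1].\tag{13}$$

Lemmas 1 and 2 now give $Z_n(\alpha)\ge cW_nZ_n(1)-Ce^{-2n}$. By (1), the ratio $Z_n(1)/Z_n(\alpha_n)$ is bounded in probability. If $n(1-\alpha_n)\to\infty$, then (11) yields consistency.

Suppose instead that $n(1-\alpha_n)\le b$ along a subsequence. Lemma 3 and (13) give
$$\int_{A_\varepsilon}R_n^{\alpha_n}d\Pi\ge cW_nZ_n(1)-Ce^{-2n},$$
where the constants depend on $f_0$ only through the integer $q$ in the proof of that lemma. By Jensen's inequality and (1), $Z_n(\alpha_n)\le Z_n(1)^{\alpha_n}\le e^bZ_n(1)$. Hence $Q_n^{\alpha_n}(A_\varepsilon)\ge cW_n-o(1)$ along the subsequence. □

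## 4 Applications

We now specialise the theorems to particular lists, estimators and families of densities.

### 4.1 Computable densities, histograms and mixtures

If a list contains all histograms, its Kullback-Leibler support contains every $f_0$ with $\int f_0\log f_0\,d\mu<\infty$. Indeed, the dyadic conditional expectations $f_k$ of such a density satisfy
$$K(f_0,f_k)=\int f_0\log f_0\,d\mu-\int f_k\log f_k\,d\mu\to0,$$
and their values can be approximated by rationals. Theorem 1 therefore gives the following.

**Corollary 1.** *Let $\int f_0\log f_0\,d\mu<\infty$. Under the universal prior on the computable densities, the posterior is Hellinger consistent at $f_0$ if and only if $f_0$ is computable. Under the universal prior on the histograms, it is Hellinger consistent if and only if $f_0$ is a histogram.*

Smooth atoms do not help. The finite mixtures of beta densities with integer parameters and rational weights form a list; (L2) holds by exhaustive search, since these mixtures are dense. By Bernstein's approximation theorem, the Kullback-Leibler support contains every strictly positive continuous density on $[0,1]$. The posterior is inconsistent at each of these that is not a polynomial, including every truncated normal density.

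### 4.2 Minimum description length and pseudo-Bayes estimators

The mode of $Q_n^\alpha$ minimises
$$\alpha^{-1}\kappa(f)-\log_2L_n(f),\qquad f\in\mathcal C.$$
For $\alpha=1$ this is the ideal two-part minimum description length estimator. Theorem 2 shows that it is not strongly Hellinger consistent, whichever optimal machine defines $\kappa$. So the tail condition of Barron and Cover (1991) cannot be dropped even for these code lengths. Theorem 2 also shows that the strong consistency of the pseudo-Bayes estimator in Section 4.2 of Xing and Ranneby (2008) does not extend to $\alpha=1$.

On the other hand, take $\alpha_n^{-1}=1+(\log n)^2/n$. For every $f_0$ in the Kullback-Leibler support, Theorem 3 shows that eventually $A_\varepsilon$ has less mass than the largest atom of $Q_n^{\alpha_n}$. The mode is thus strongly consistent. So is the mean, by convexity of $H^2$.

### 4.3 Parametric families and generic densities

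Let $f_0(x)=1+\theta(2x-1)$ with $|\theta|\le1/2$, and use the list of computable densities. By Corollary 1, the posterior is Hellinger consistent exactly when $\theta$ is a computable number. The uniform distribution of $\theta$ induces an admissible $\Lambda$ in Theorem 2, whose conclusion therefore holds for Lebesgue almost every $\theta$. It also holds for almost every density $1+\frac14\sum_{j\ge1}j^{-2}\xi_j\cos(\pi jx)$ with independent $\xi_j$ uniform on $[-1,1]$.

The failure is typical in the topological sense as well.

**Corollary 2.** *For any list, the conclusion of Theorem 2 holds for a comeagre set of $f_0$ in the space of strictly positive continuous densities on $[0,1]$ with the uniform metric.*

*Proof.* The event (4) depends only on the data. For $l\ge2$, let $O_l$ be the set of $f_0$ under which (4), with $\eta=1/l$, holds at some $n\ge l$ with probability greater than $1-1/l$. This set is open, because the probability of an event in $\mathcal F_n$ is continuous in $f_0$.

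The set $O_l$ is also dense. Every ball contains a segment joining two distinct positive polynomial densities with rational coefficients, and the proof of Theorem 2 applies to the uniform distribution on that segment. For $f_0\in\bigcap_lO_l$, almost surely (4) holds infinitely often for every $\eta$. This implies the conclusion. □

## 5 Discussion

The universal prior lies on the boundary of both main theorems of Xing and Ranneby (2008). Lowering the power of the likelihood gives consistency by their Theorem 2. Replacing the masses by $2^{-\lambda\kappa(f)}$ with $\lambda>1$ gives consistency by their Theorem 1, because then
$$E\Big(\int R_n^\lambda\,d\Pi\Big)^{1/\lambda}\le\sum_f\Pi\{f\}^{1/\lambda}<\infty .$$
On the boundary itself, consistency fails at every point of the Kullback-Leibler support that is not an atom. The cause is that an oscillating imitation of a density has a short description given that density. The prior needs no knowledge of $f_0$ for this to happen.

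Three questions remain open here. We do not know whether the conclusion of Theorem 2 holds at every $f_0\notin\mathcal C$ in the Kullback-Leibler support, nor whether the factor $\log n$ in Theorem 3 is needed for some $f_0$. Finally, one may give a density the sum of $w(e)$ over all its indices, in place of the maximum. The proofs of Theorems 2, 3 and 4 apply unchanged to that prior, but our proof of Theorem 1 uses the maximum.
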